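\documentclass[aps,prl,twocolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Core percolation and the limits of Gaussian elimination in Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Propagating prescribed external inputs through a random Boolean network of $N$ variables can leave an extensive undetermined core. We ask whether linear algebra, which solves pure XOR networks, can dissolve it. Consider any negation-symmetric ensemble containing a non-affine function, at all but finitely many densities above the percolation threshold. We prove that with high probability, unless a loop of one-input functions is frustrated, excluding given values of a few random core variables takes exponentially many steps of resolution assisted by Gaussian elimination. Search trees branching on arbitrary parities need $2^{N^{1-o(1)}}$ leaves. For a fixed proper mixture of two-input XOR and AND-OR functions at distance $\epsilon$ above the threshold, the first cost, measured on the core after leaf removal, is $2^{\Theta(\epsilon^3N)}$.
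\end{abstract}

\maketitle

{\it Introduction ---} Random Boolean networks (BN) serve as minimal models of gene regulation \cite{Kauf}, and much of their theory concerns the transition from ordered to chaotic dynamics \cite{DP}. Correale, Leone, Pagnani, Weigt and Zecchina \cite{CLPWZ} treated their fixed points as solutions of a constraint satisfaction problem. They simplified the network by propagating external inputs and removing leaves, and found the line beyond which a core survives. They also observed that the external inputs still essentially determine the state of this core, although no simple implication reveals it. Recent work on the number of fixed points again notes that exhaustive search seems unavoidable in the chaotic phase \cite{MTBD}.

The natural way to improve the simplification scheme is Gaussian elimination. It solves pure XOR networks however large their core, and AND-OR functions become linear as soon as one of their two inputs is known. We prove that, as a means of excluding configurations, this improvement does not move the threshold once any positive fraction of the functions is non-affine. We also find the critical exponent with which the cost sets in.

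The closest earlier results concern resolution, which is exponentially slow on random constraints whose implication chains are subcritical \cite{ABM,CM}. We borrow this principle and the width method of \cite{BSW}. Resolution is however slow on linear systems too, so such bounds do not address solvers using Gaussian elimination \cite{SNC}, whose slowness on random mixtures of clauses and parities was observed numerically \cite{DMV}. Reasoning with parities was formalized in \cite{IS}. Lower bounds on its tree-like \cite{IS,PT} and, recently, unrestricted \cite{Braun,Pang} forms cover pigeonhole formulas and random clauses. The general method of \cite{Pang} starts from a degree bound for polynomial calculus over $\mathbb F_2$. We know of no such bound for BN, and XOR functions violate the hypothesis of the standard criterion \cite{AR}. We argue directly instead, repairing a violated function while preserving many parities.

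{\it The model ---} Of $N$ Boolean variables, $M=\lfloor\alpha N\rfloor$ are regulated, with $0<\alpha\le1$:
\begin{equation}
x_a=F_a(x_{a_1},\dots,x_{a_K})\ .
\end{equation}
We call each equation a {\it gate}, its input positions {\it slots}, and its slots and output {\it terminals}. The inputs are independent and uniform among all variables. The functions are drawn independently from a law $\nu$ which is invariant under negation of any input and of the output. The $N-M$ external variables have arbitrary values, prescribed before the network is drawn. A function is {\it affine} if it is a constant plus a sum of inputs modulo 2.

Our main example is the ensemble of \cite{CLPWZ}: $K=2$, with weight $x$ on the XOR class and $1-x$ on the AND-OR class. In every ensemble the number $Z$ of fixed points has $\mathbb EZ=1$, since a configuration satisfies each gate with probability $1/2$. All parameters are fixed as $N\to\infty$, and w.h.p.\ means with probability tending to one.

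{\it Computational core ---} {\it Propagation of external regulation} (PER) declares a variable known as soon as the known inputs make its function constant. The remaining $n$ variables form the {\it PER core}. Let $h(u)$ be the probability that $F\sim\nu$ stays non-constant when each input is left free with probability $u$ and otherwise set to a fair bit. Let $u_*$ be the largest root of $u=\alpha h(u)$ in $[0,1]$, and $1/\alpha_{PER}=\sup_uh(u)/u$. Our lower bounds assume
\begin{equation}\label{eq:ass}
u_*>0\ ,\qquad \lambda:=\alpha h'(u_*)<1\ .
\end{equation}
This holds for all but finitely many $\alpha\in(\alpha_{PER},1)$. Indeed, there $0<u_*<1$ and $\lambda\le1$, with equality only if $u_*$ is a critical point of the non-constant polynomial $h(u)/u$.

To find $n$, substitute the known variables one at a time, continuing with arbitrary variables and values after PER stops. Each unexposed slot is uniform among the remaining variables, and by negation symmetry it reads a fresh fair bit. The times $\tau_a$ at which gates become constant are thus independent, with $\mathbb P(\tau_a>t)=h(1-t/N)$. PER stops when $\#\{a:\tau_a>t\}$ first reaches $N-t$. Uniform convergence of the empirical distribution gives $n/N\to u_*$ in probability under (\ref{eq:ass}). For $\alpha<\alpha_{PER}$, instead, $\mathbb P(n=i)\le\mathbb P[\mathrm{Bin}(M,h(i/N))=i]$ decays exponentially in $i$.

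Given the core and the known values, the core gates are conditioned only to be non-constant. After discarding inessential inputs they are therefore independent, with inputs uniform in the core. Their law tends to the law $\nu_*$ of the random restriction at $u_*$, conditioned to be non-constant. Let $c(g)$ count the {\it canalizing} pairs (slot, value) of $g$, those making it constant. Differentiating $h$ one input at a time gives
\begin{equation}\label{eq:can}
\tfrac12\,\mathbb E_{\nu_*}c(g)=u_*h'(u_*)/h(u_*)=\lambda\ .
\end{equation}
A {\it copy} is a gate with one input, possibly negated; it has $c=2$. By (\ref{eq:can}) the other gates have probability $q>0$, and among them the mean of $c/2$ is some $\bar\lambda<1$. Let $\beta$ be their non-affine fraction. It is positive if $\nu$ gives weight to a non-affine function.

A loop of copies is {\it frustrated} if it has an odd number of negations; it visibly forbids all fixed points. As in a random mapping, the numbers of loops of length $\ell$ tend to independent Poisson variables of mean $(1-q)^\ell/\ell$. No loop is frustrated with limiting probability $\sqrt q$, cf.\ \cite{MTBD}.

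Next, {\it leaf removal} (LR) repeatedly deletes a core variable that feeds no gate, together with its own gate. We call the result the {\it reduced core}. Its solutions extend uniquely to fixed points. (In \cite{CLPWZ} LR comes first and also treats external variables as leaves; here their values are prescribed.)

For the $K=2$ ensemble $h(u)=(1+x)u-xu^2$. Writing $\epsilon=\alpha(1+x)-1>0$, we have
\begin{equation}\label{eq:K2}
q=\alpha u_*=\epsilon/x\ ,\quad \lambda=1-\epsilon\ ,\quad \bar\lambda=\beta=1-x\ .
\end{equation}

{\it Certificates and complexity ---} Choose $j\ge0$ {\it test variables} and values $\sigma$ for them. The {\it constraints} are the gates and these $j$ values. Call $\sigma$ {\it false} if no fixed point agrees with it. Proving this amounts to refuting the network for $j=0$, and to fixing one more variable for $j=1$. Since $\mathbb EZ=1$, some $\sigma$ is false with probability at least $1-2^{-j}$.

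A step of {\it linear propagation} replaces an affine subspace of configurations by the affine hull of its points satisfying one constraint. A subspace is {\it dead} if some sequence of steps empties it. This polynomial-time test includes PER, Gaussian elimination, and the use of gates that become linear along the way. We consider two certificates that $\sigma$ is false.

(i) A {\it Gauss-resolution proof} is a sequence of subcubes, ending with the full cube, each of which is dead or contained in the union of two earlier ones. Its size is its length. This is resolution, with unrestricted reuse of clauses, in which every clause obtainable by linear propagation is an axiom.

(ii) A {\it parity tree} branches on arbitrary sums of variables modulo 2, until the subspace at each leaf is dead. Its size is the number of leaves.

For a false $\sigma$, both have size one if all functions are affine, and size bounded in probability if $\alpha<\alpha_{PER}$.

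{\bf Theorem 1.} {\it Assume (\ref{eq:ass}), and that $\nu$ gives weight to a non-affine function. There is $c>0$ such that, for fixed $j$ and $\zeta>0$, the following holds w.h.p.\ for test variables drawn uniformly from the PER core. If no loop is frustrated, then for every $\sigma$, all Gauss-resolution proofs for the network have size at least $2^{cN}$, and all parity trees have size at least $2^{N^{1-\zeta}}$.}

{\bf Theorem 2.} {\it In the $K=2$ ensemble with $0<x<1$ there are $c_1,c_2>0$, depending only on $x$, with the following property. Fix $j$ and $\alpha\in(1/(1+x),1]$. Regard the reduced core as a network and draw the test variables uniformly from it. W.h.p., if no loop is frustrated, the smallest Gauss-resolution proof for each false $\sigma$ has a size $S$ with}
$$
c_1\epsilon^3N\le\log_2S\le c_2\epsilon^3N\ .
$$

The rest of the Letter proves these statements. We first contract the copies. We then show that small subnetworks are satisfiable and contain many independently adjustable pieces, and use these pieces to exclude short certificates.

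{\it The kernel ---} Start from either the PER core or the reduced core. Following copies upstream, every variable leads to the output of a gate with several inputs, or to a loop. Keep these outputs and one unregulated variable per loop, and substitute for all other variables. The result is the {\it kernel}. It has $k$ gates, each with at least three terminals, and $m\le Kk$ slots. Variable $v$ feeds $d_v$ slots. The number of loops is bounded in probability, so w.h.p.\ there are $k+o(k)\le2k$ variables.

{\bf Lemma 1.} {\it Condition on the variables and copy gates of the chosen core, the test variables, the degrees $d_v$, and the list of kernel functions up to output negation. Then gates are matched to outputs, and slots to the outgoing half-edges of variables, by independent uniform bijections, and the output negations are independent and fair. W.h.p.\ $k=\Theta(N)$, the test variables lead to distinct kernel variables, the mean of $c/2$ is at most $\Lambda=(1+\bar\lambda)/2$, a fraction at least $\beta/2$ of the gates is non-affine, and for each fixed $B$
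\begin{equation}\label{eq:deg}
\max_vd_v=O(\log N)\ ,\qquad \sum_vd_v^B\le C_Bk\ .
\end{equation}
For the reduced core, $C_B$ depends only on $B$ and $K$.}

{\it Proof.} For the PER core the first assertion follows from the independence and symmetry of its gates. LR leaves a given set $R$ exactly when the inputs of its gates cover $R$ and nothing else, and the other gates form no directed cycle. This event is unchanged by reassigning the non-copy gates of $R$ among their outputs, permuting their inputs among their slots, or negating terminals. The assertion thus survives LR.

In the PER core, the downstream neighborhood of a variable converges to a branching process, independent of the variable's own gate. Each variable feeds Poisson$(1-q)$ copies and Poisson$(\kappa q)$ other slots, where $\kappa\in[2,K]$ is the mean arity of non-copies. The survival probability $\theta>0$ solves $1-\theta=e^{-(1+s)\theta}$ with $s=(\kappa-1)q$, whence
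\begin{equation}\label{eq:theta}
s/(1+s)\le\theta\le2s\ .
\end{equation}
LR deletes all variables with a finite downstream tree, and keeps the giant strongly connected component. For a supercritical directed configuration model with converging degree law and second moments, the relative size of that component tends to the probability that both the upstream and the downstream process survive \cite{CF}. Here the upstream process never dies. So, up to $o(N)$ exceptions, LR keeps exactly the variables whose process survives, and the kernel of the reduced core has
\begin{equation}\label{eq:k}
k/N\to q\,\theta\,u_*\ .
\end{equation}
In both kernels the empirical law of the functions tends to $\nu_*$ conditioned on non-copies.

The copies and slots reached from one variable through copies are dominated by a subcritical binomial branching process. Their number has an exponential tail, uniformly in $N$. This gives the maximum degree, the distinctness of the test variables, and the convergence of all empirical moments of $d_v$ to finite limits.

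For the reduced core the limiting degree is $D$ conditioned on $D\ge1$, where $D$ counts the surviving slots so reached, and $\mathbb P(D\ge1)=\theta$. For $z\ge1$, $\mathbb Ez^D$ is the limit of the iterates, from 1, of the increasing map
$$
y\mapsto\exp[(1-q)(y-1)+\kappa q\theta(z-1)]\ .
$$
Take $z=1+1/4K^2$ and $t=\theta/2K\le q$. At $y=1+t$ the exponent is at most $t-qt/2\le\ln(1+t)$. Hence $\mathbb Ez^D\le1+t$ and $\mathbb E[z^D|D\ge1]\le2$. $\Box$

If no loop is frustrated, substitution defines an affine map from kernel configurations to configurations of the network (or of the reduced core). Its image satisfies all eliminated gates. Preimages of subcubes are subcubes or empty, and preimages of dead sets are dead. Certificates thus pass to the kernel without growing, and from now on we work there. Constants depend only on $K$, $\bar\lambda$, $\beta$, the $C_B$, and the parameters named in each statement.

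{\it Logical cascades ---} The factor graph has an edge for each terminal, directed from input to gate to output. A {\it link} is a directed path, possibly closed, whose interior gates canalize in sequence: some value at the first forces an output that canalizes the second, and so on. Single edges are links, and so are subpaths of links. A {\it web} consists of $v$ nodes, its {\it junctions}, joined by $e$ edge-disjoint links whose interiors avoid each other and the junctions.

{\bf Lemma 2.} {\it For each $\gamma\in(0,1)$ there is $\delta>0$ such that (a) and (b) hold w.h.p.\ for webs with at most $\delta k$ edges.

(a) Every web has $e\le(1+\gamma)v$.

(b) Among webs with a bounded number of junctions, $o(k)$ have $e=v$. None has $e+j'>v$, where $j'$ counts its junctions that are test variables.

(c) For each $\eta>0$ there is $\eta'>0$ such that w.h.p.\ any $\eta'k$ nodes are joined by links, in either direction, to at most $\eta k$ nodes.}

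{\it Proof.} Prescribe the two end half-edges of a link with $\ell$ interior gates. While at most $\delta k$ edges are exposed, a given output edge has probability at most $1/[(1-\delta)k]$, and a given input edge at most $1/[(1-\delta)m]$. An interior variable with an outgoing half-edge can be chosen in at most $m$ ways, and an interior gate with a canalizing pair in at most $2\Lambda k$ ways. The output negations fit with probability at most $2^{1-\ell}$. The expected number of links is thus at most
\begin{equation}\label{eq:link}
2\Lambda^\ell(1-\delta)^{-2\ell-2}/k\ .
\end{equation}
For small $\delta$ this sums over $\ell$ to at most $C/k$. The bounds multiply over the links of a web. Junctions of total degree $T$ therefore carry on average at most $\binom{T^2}{e}(C/k)^e$ webs with $e$ links.

For bounded $v$ and $e$ we have $T=O(\log N)$, and the expected number of webs is at most $k^{v-j'-e}(\log N)^{O(1)}$. This gives (b), since surplus links can be dropped.

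For (a), dropping isolated junctions and surplus links, we may take $v\le2\delta k$ and $e=\lfloor(1+\gamma)v\rfloor+1$. H\"older's inequality and (\ref{eq:deg}) give $T\le Cv(k/v)^{1/B}$. There are at most $\binom{3k}{v}$ sets of junctions, so the expected number of webs is at most
$$
\big[C'(v/k)^{(1+\gamma)(1-2/B)-1}\big]^v\ .
$$
Choose $B$ to make the inner exponent at least $\gamma/2$. For small $\delta$ the sum over $v$ is $o(1)$.

For (c), fix $R$. By (\ref{eq:link}), now with $\delta=o(1)$, the mean number of links with exactly $R$ edges is at most $Ck\Lambda^{R/2}$. Its variance is $o(k^2)$: node-disjoint links are asymptotically independent, and each link meets $(\log N)^{O(1)}$ others. For large $R$, at most $\eta k/2$ nodes are thus ends of links with $R$ or more edges. The other nodes in question lie within distance $R$ of the given set. By (\ref{eq:deg}) with $B=2$, any $tk$ nodes have at most $C\sqrt t\,k$ neighbors, and we iterate this $R$ times. $\Box$

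Let $L$ be the set of affine gates. It may percolate, but its consequences for a small set of variables have a small explanation.

{\bf Lemma 3.} {\it W.h.p., for each set $V$ of $r$ variables, $1\le r\le k$, there is $L_V\subseteq L$ with $|L_V|\le Cr\ln(6k/r)$ such that the solutions of $L$ and of $L_V$ have the same restrictions to $V$. No variable outside $V$ has degree one in $L_V$.}

{\it Proof.} Add the equations of a set $Y$ of $i$ affine gates. The variables of the sum form the symmetric difference of the outputs of $Y$ and the variables occurring an odd number of times in its slots. The outputs are a uniform $i$-subset, independent of the slots. The sum therefore involves at most $r$ variables with probability at most $(6k/r)^r/\binom ki$. There are at most $(1-\beta/2)^i\binom ki$ choices of $Y$. Summing over $i>\frac C2r\ln(6k/r)$ and then over $r$ gives $o(1)$ for large $C$.

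Let $L_V$ be the union of all $Y$ whose sum involves only variables of $V$. These $Y$ form a vector space, and a random one contains each gate of $L_V$ with probability $1/2$. This bounds $|L_V|$. An assignment on $V$ extends to a solution exactly when it obeys all these sums. Finally, a variable outside $V$ occurs an even number of times in each $Y$. $\Box$

{\it Small subnetworks ---} Each terminal of a gate can take either value. Hence a tree of gates has a solution with any one variable prescribed, and trees hanging from a subgraph impose no condition on it. Two inputs of a gate admit all four pairs of values. An input and the output admit at least three, since the gate is not a copy, and a missing pair is a canalization.

Call a path between two variables {\it free} if its gates admit all four pairs of end values. A path with a free subpath is free. On a path that is not free, some value at one end forces all successive values. Each gate is then crossed along or against its direction. A forward crossing cannot precede a backward one, as a variable has only one regulating gate. Such a path is therefore a union of at most two links. Cutting greedily into minimal free pieces, we obtain:

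$(*)$ A path between variables that cannot be cut into $i$ free paths is a union of at most $4i$ links.

Fix an integer $J\ge1$. Take $\delta$ from Lemma 2 with $\gamma=1/[36(2J+3)]$, and call a subgraph {\it small} if it has at most $\delta k$ edges. Lemmas 4--6 hold on the events of Lemma 2.

{\bf Lemma 4.} {\it In a small subgraph $S$, choose $b$ special nodes, including all nodes of degree at most one and a node of each component that is a cycle. Cut $S$ into paths, its segments, at the special nodes and the nodes of degree at least three. Let $i\le2J+3$, and suppose the segments contain at most $t$ edge-disjoint subpaths that can each be cut into $i$ free paths. Then $S$ is a web with at most $75i(b+t)$ junctions, including the special nodes.}

{\it Proof.} If there are $e_0$ segments and $v_0$ cutting nodes, then $2e_0\ge3(v_0-b)$. By $(*)$, allowing two extra edges for ends at gates, $S$ is a web with $e\le6i(e_0+t)$ links. Lemma 2(a) gives
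$$
e_0/3-b\le e_0-v_0=e-v\le\gamma e\le(e_0+t)/6\ .
$$
So $e_0\le6b+t$, and $v\le2e+b$ gives the claim. $\Box$

{\bf Lemma 5.} {\it Every small set of gates has a solution agreeing with any given $\sigma$.}

{\it Proof.} A minimal counterexample is connected. Repeatedly delete its nodes of degree at most one, except test variables, and call the result $S$. If $S$ has no edge, we had a tree with at most one prescribed variable, which is solvable. If $S$ is a cycle without test variables, composing the relations around it leaves at least three pairs of end values. One of them has equal entries and gives a solution.

In the remaining cases declare the test variables special. No segment contains a free path: by minimality we could delete that path with its hanging trees, solve the rest, and fill it in. By Lemma 4, $S$ is a connected web with boundedly many junctions. It contains two test variables if it is a tree, and at least one if it has a single cycle. In all cases $e+j'>v$, contradicting Lemma 2(b). $\Box$

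Now let $H$ be a set of gates, with some variables {\it marked}. A {\it boundary} of $Q\subseteq H$ is a set of its variables including all those that are marked or occur in $H\setminus Q$. Its other variables are {\it inner}. A {\it cell} is a sequence $Q_0\subseteq\dots\subseteq Q_{J+1}\subseteq H$, with boundaries $\partial_r$, such that: (i) $Q_1$ is a tree and $Q_0$ contains a non-affine gate, chosen as the {\it center}; (ii) the variables of $Q_r$ are inner in $Q_{r+1}$; (iii) any values on $\partial_r\cup\partial_{r+1}$ extend to a solution of $Q_{r+1}\setminus Q_r$. Cells are {\it disjoint} if they share no gate.

{\bf Lemma 6.} {\it For each $\eta>0$ there is $\eta'>0$ with the following property. Let $H$ be small, with at least $\eta k$ non-affine gates and at most $\eta'k$ marks. Suppose no affine gate has an unmarked variable of degree one in $H$. Then $H$ contains at least $\eta'k$ disjoint cells.}

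{\it Proof.} Choose a root variable in each unmarked tree component. Repeatedly delete nodes of degree one, other than marks and roots, leaving $S_0$. The deleted nodes form unmarked trees hanging below $S_0$. Call a deleted variable {\it tall} if its path down to the variable just above some non-affine gate can be cut into $J+1$ free paths. Let $S$ consist of $S_0$ and the paths from $S_0$ to all tall variables. Its special nodes are the marks, the roots, the lowest tall variables, and one variable on each unmarked cycle component.

There are three sources of cells. First, an unmarked tree component is a cell, with all $Q_r$ equal and empty boundaries; it has a leaf, hence a non-affine gate. Second, a lowest tall variable gives a cell whose $Q_r$ are the trees below the successive cutting points of its path.

Third, take a subpath of a segment that can be cut into $2J+3$ free paths. Let $Q_r$ consist of the middle $2r+1$ of them and all trees hanging from the interior of their union, with its ends as boundary. A gate on the middle path has a third terminal, which starts a hanging tree. A leaf of that tree is unmarked, so its gate is non-affine and can serve as center.

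Suppose there are fewer than $t=\eta'k$ disjoint cells. Then each source supplies fewer than $t$. By $(*)$, a cycle component containing no cell is a web with $e=v$ bounded, and there are $o(k)$ of these. Thus $b\le4t+o(k)$, and by Lemma 4, $S$ is a web with $O(\eta'k)$ junctions.

Every node of $S$ is within one link of a junction. On the path from $S$ to a non-affine gate outside it, no variable outside $S$ is tall. By $(*)$, every non-affine gate is therefore within $4J+8$ links of a junction. Applying Lemma 2(c) that many times, their number is below $\eta k$ if $\eta'$ is small enough, a contradiction. $\Box$

{\it Repairing a violated gate ---} A violated center can be repaired inside its cell, but the repair disturbs parities that we need to keep. We cancel the disturbance by changes in other cells. Related greedy rank arguments appear in \cite{EGI}. The difficulty here is that the available changes depend on the configuration, whereas the center must be chosen first. The $J$ layers are there to absorb this dependence.

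For a cell, let $U^r$ be the span of the differences between solutions of $Q_r$ that agree on $\partial_r$. For a solution $y$ of $Q_r$, let $D^r(y)\subseteq U^r$ be the set of changes of inner variables of $Q_r$ that keep it a solution. Then
\begin{equation}\label{eq:span}
U^r\subseteq\operatorname{span}D^{r+1}(y)
\end{equation}
for every solution $y$ of $Q_{r+1}$. Indeed, by (iii), two solutions of $Q_r$ agreeing on $\partial_r$ can be extended identically to match $y$ on $\partial_{r+1}$. Their difference is then a sum of two elements of $D^{r+1}(y)$.

Moreover, {\it if $y$ satisfies $Q_1$ except possibly for the center $a$, some change in $U^1$ makes it a solution.} To see this, solve the forest $Q_0\setminus a$ with all terminals of $a$ opposite to their values in $y$. Extend by (iii) to a solution $z$ of $Q_1\setminus a$ matching $y$ on $\partial_1$. Let $\Delta_i$ equal $y+z$ on the branch at the $i$th terminal of $a$, and zero elsewhere. The configurations $y+\sum_it_i\Delta_i$, $t_i\in\mathbb F_2$, satisfy $Q_1\setminus a$ and take all values on the terminals. The solutions of a non-affine gate affinely span all terminal values, since a nontrivial linear equation among them would express the output affinely. So every $\Delta_i$ lies in $U^1$, and some combination repairs $a$.

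{\bf Lemma 7.} {\it Let $\phi$ be a linear map from configurations to $\mathbb F_2^p$, and $\rho$ a positive integer with $\rho^J>p$. If $H$ contains more than $J\rho p$ disjoint cells, one of their centers $a$ has the following property. Every solution $y$ of $H\setminus a$ can be changed into a solution of $H$ without altering $\phi(y)$ or any marked variable.}

{\it Proof.} A {\it sweep} starts from a subspace of $\mathbb F_2^p$ and visits a list of cells, each offering some changes. If a cell offers a change whose image lies outside the current subspace, we {\it pick} the cell and adjoin one such image. Each pick raises the dimension by one. At the end, the images of all changes offered by unpicked cells lie in the subspace.

For $r=J,J-1,\dots,1$, make $\rho$ sweeps, each starting from zero, through the cells not picked so far, which offer their spaces $U^r$. The cells picked at stage $r$ form a family $\mathcal C_r$ of $\rho$ batches. Let $E_r$ be the span of $\phi(U^r)$ over all cells still unpicked after stage $r$, and put $E_{J+1}=\mathbb F_2^p$. For each batch of $\mathcal C_r$, the span of its adjoined vectors contains $E_r$. At most $J\rho p$ cells are picked in all. Let $a$ be the center of another one.

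Now let $y$ be given, and put $G_{J+1}=0$. For $r=J,\dots,1$, obtain $G_r$ by a sweep starting from $G_{r+1}$ through $\mathcal C_r$, whose cells now offer $D^{r+1}(y)$. Let
$$
n_r=\dim\,(E_r+G_r)/G_r\ ,\qquad n_{J+1}=p\ .
$$
All images offered in this sweep lie in $E_{r+1}$, so it picks at most $n_{r+1}$ cells. Some batch contains at most $n_{r+1}/\rho$ of them. For the other cells of that batch, (\ref{eq:span}) gives $\phi(U^r)\subseteq G_r$. The batch has one vector per cell, and their span contains $E_r$. Hence $n_r\le n_{r+1}/\rho$.

It follows that $n_1\le p/\rho^J<1$, so $E_1\subseteq G_1$. Repair $a$ by a change in the space $U^1$ of its cell. Its image lies in $E_1$. Since $G_1$ is spanned by images of single admissible changes in distinct other cells, a subset of those changes restores $\phi(y)$. They affect only inner variables of disjoint cells and can be made simultaneously. $\Box$

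{\it From width to size ---} A {\it $(w,p)$-set} is defined by fixing at most $w$ variables and imposing at most $p$ further linear equations. Given $w$ and $p$, such a set is {\it derivable} if all its points violate the same constraint or, recursively, if it lies in the union of two derivable $(w,p)$-sets.

{\bf Lemma 8.} {\it For each $J$ there is $c_0>0$ such that w.h.p., for every $\sigma$, the full cube is not derivable with $w=\lfloor c_0k\rfloor$ and $p=\lfloor c_0k^{J/(J+1)}\rfloor$.}

{\it Proof.} Adapting \cite{BSW}, let $\mu(\Phi)$ be the least size of a set $A$ of non-affine gates such that no point of $\Phi$ satisfies $\sigma$, $L$ and $A$. Thus affine gates cost nothing. Choose $\eta>0$ so that $A\cup L_V$ is small whenever $|A|\le2\eta k$ and $|V|\le(2K+4)\eta k$.

By Lemmas 3 and 5, with $V$ containing the test variables and those of $A$, the full cube has $\mu>2\eta k$. The initial sets of a derivation have $\mu\le1$, and $\mu$ is subadditive. A derivation of the full cube therefore contains a set $\Phi$ with $\eta k<\mu(\Phi)\le2\eta k$. Let $A$ attain this value. Mark the test variables and the variables fixed by $\Phi$. Let $V$ consist of the marks and the variables of $A$, and put $H=A\cup L_V$.

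The solutions of $L$ obeying the $p$ further equations of $\Phi$ form a nonempty subspace. Its restriction to $V$ has codimension at most $p$ in the restriction of all solutions of $L$, so it is cut out of the latter by $p$ equations $\phi(y)=b$ on $V$. Consequently, for $A'\subseteq A$, the set $\Phi$ contains a solution of $\sigma$, $L$ and $A'$ exactly when $A'\cup L_V$ has a solution with the prescribed marks and $\phi(y)=b$.

By Lemma 3, a variable of degree one in $H$ that belongs to an affine gate is marked. For small $c_0$, Lemma 6 gives $\eta'k$ disjoint cells. With $\rho=\lfloor p^{1/J}\rfloor+1$ we have $J\rho p\le2Jc_0k<\eta'k$. By Lemma 7, one gate can be dropped from $A$, contradicting its minimality. $\Box$

It remains to turn short certificates into derivations. We follow the usual size-width arguments \cite{BSW,PT}, with an extra step for dead sets. Say that $\Phi$ {\it establishes} the equation $f=b$ if $\Phi\cap\{f\ne b\}$ is derivable. It establishes an affine space $\Psi$ if it establishes all equations valid on $\Psi$. A sum of established equations is established, so it suffices to check defining equations.

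{\it If $\Phi$ is a $(w,p-K-2)$-set and establishes a dead space, then $\Phi$ is derivable.} Indeed, a propagation step on $\Psi$ only adds equations $f=b$ among the terminals of one constraint. The restriction of $\Psi$ to these terminals is defined by at most $K+1$ established equations. Intersecting $\Phi$ with these and with $f\ne b$ gives a set on which the constraint is always violated. Removing the established equations one at a time, we find that $f=b$ is established. Eventually $0=1$ is established, which is the claim.

{\it Parity trees.} Suppose $\Phi$ is defined by $i$ equations and establishes the space at a node with at most $2^s$ leaves below it, where $i+s\le p-K-2$. We show by induction that $\Phi$ is derivable. The case of a leaf was just treated. Otherwise, let $f\ne b$ lead to the smaller subtree. By induction $\Phi\cap\{f\ne b\}$ is derivable. Then $\Phi$ establishes the space at the other child, and induction applies again. By Lemma 8, every parity tree thus has more than $2^{p-K-2}$ leaves. Taking $1/(J+1)<\zeta$ proves the second bound of Theorem 1.

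{\it Gauss-resolution.} Take $J=1$ and $d=\lfloor w/2\rfloor$. Given a subcube $\Psi$, call a line of the proof {\it fat} if it meets $\Psi$ and fixes more than $d$ variables that $\Psi$ leaves free. Suppose a subcube $\Phi$ fixing $i$ variables establishes $\Psi$, and there are fewer than $e^{sd/4k}$ fat lines, where $s\ge0$ is an integer with $i+s+d\le w$. We show that $\Phi$ is derivable, by induction on the dimension of $\Psi$.

Suppose first that no line is fat. For each line $C$ meeting $\Psi$, let $C'$ keep only its conditions on free variables, and derive the sets $\Phi\cap C'$ in order. Union steps remain valid. If $C$ is dead, $\Phi\cap C'$ establishes the dead space $\Psi\cap C$. The last line gives $\Phi$.

Otherwise $s\ge1$, and some condition $x_v=b$ on a free variable occurs in a fraction at least $d/4k$ of the fat lines. Adding $x_v\ne b$ to $\Phi$ and $\Psi$ removes those lines. By induction with $s-1$, the set $\Phi\cap\{x_v\ne b\}$ is derivable. Then $\Phi$ establishes $\Psi\cap\{x_v=b\}$, and induction applies again.

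Starting from the full cube with $s=d$, Lemma 8 shows that every proof has size
\begin{equation}\label{eq:size}
S\ge e^{d^2/4k}\ge e^{c_0^2k/17}\ .
\end{equation}
For the kernel of the PER core this completes Theorem 1.

For the reduced core of the $K=2$ ensemble, (\ref{eq:K2}) and Lemma 1 show that $c_0$ depends only on $x$. By (\ref{eq:K2}), (\ref{eq:theta}) and (\ref{eq:k}), the limit of $k/N$ lies between $\frac12(\epsilon/x)^3$ and $4(\epsilon/x)^3$. So (\ref{eq:size}) is the lower bound of Theorem 2. For the upper bound, branch on all $k+o(k)$ kernel variables. Propagation then determines every other variable, so all leaves are dead when $\sigma$ is false. The nodes of this tree form a proof of size $2^{k+o(k)}$. $\Box$

{\it Beyond $K=2$ ---} For two inputs the PER threshold is also the onset of chaos \cite{CLPWZ}. With more inputs, propagation can stall in networks that are not chaotic \cite{MD}, and Theorem 1 applies there too. Let $F$ test whether five inputs are all equal, with random negations. Then
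$$
h(u)=(5u+10u^3-7u^5)/8\ ,\qquad\alpha_{PER}=14/15\ ,
$$
and (\ref{eq:ass}) holds for $14/15<\alpha\le1$. The mean sensitivity is $h'(0)=5/8$, so the network is ordered.

A gate distinguishes two configurations at distance $i$ with probability $p_i\le5i/8N$. The mean number of ordered pairs of fixed points at that distance is $\mathbb P[\mathrm{Bin}(M,p_i)=i]$, which decays exponentially in $i$, cf.\ \cite{MTBD}. Hence $\mathbb P(Z\ge1)\ge1/\mathbb EZ^2$ stays bounded away from zero, and the fixed points agree outside a set of bounded mean size. When they exist, no loop is frustrated. Apart from an event of vanishing probability, a random core variable then has a logically determined value, and certifying it takes the sizes in Theorem 1.

{\it Conclusion and outlook ---} For the ensembles and certificates considered here, the percolation threshold of PER is not moved by Gaussian elimination or by branching on parities. In the $K=2$ phase diagram the two edges $x=0$ and $x=1$ are easy for all $\alpha<1$. Every mixture above the PER line is hard, barring a frustrated loop. Near that line the PER core has order $\epsilon N$ variables and the reduced core order $\epsilon^2N$, while the logarithm of its Gauss-resolution cost has order $\epsilon^3N$. Formally setting $\epsilon=N^{-1/3}$ recovers the critical scales $N^{2/3}$, $N^{1/3}$ and $1$ found in \cite{KMD} for nonfrozen variables, relevant variables, and relevant variables with two relevant inputs.

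{\it Open Questions ---} Our bound on parity trees is $2^{N^{1-o(1)}}$, and we have not proved $2^{cN}$. Theorem 2 concerns the reduced core, and leaves open whether the gates deleted by LR could lower the rate $\epsilon^3$. For proofs that reuse arbitrary disjunctions of parities, Lemma 8 bounds the width but not the size; a degree bound for polynomial calculus over $\mathbb F_2$ would open the route of \cite{Pang}. Finally, our results concern the exclusion of configurations. They do not bound the time needed to find one fixed point without any certificate of completeness.

\end{document}
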